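# Privacy Budget and the Value of the Blackwell Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the value of optimal differentially private disclosure can vary with the budget $\varepsilon$. We consider finite decision problems with rational priors and payoffs, and let $t=e^\varepsilon$ range over a compact subinterval of $(1,\infty)$ with rational endpoints. A function of $t$ is the value curve of such a problem, with information useful throughout the interval, if and only if it is continuous, piecewise rational over $\mathbb Q$, and has positive one-sided derivatives. The database and the action set depend on the function. With only two attributes and three actions, every continuous piecewise rational function still occurs after a multiple of $t/(t+2)$ is added. Consequently, Xu and Zhao's budget-free list of extreme posteriors cannot be extended to a list of smooth formulas for optimal signals. With one attribute or two actions, such a list exists.

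## 1 Introduction

An agency that publishes statistics must choose both a privacy budget and a signal that respects it. The two choices are linked by the *value curve*, which records the best attainable payoff at each budget. Following Abowd and Schmutte (2019), the budget can be selected by comparing this curve with the cost of lost privacy. This paper asks which value curves are possible.

Xu and Zhao (2025) give reason to expect a restrictive answer. They show that Blackwell-undominated private signals are those supported on extreme posteriors. They index these posteriors by strongly connected semi-chains, which are ordered partitions of the database. The list of semi-chains depends on neither the prior nor the budget. They leave open which frontier signal is optimal in a given decision problem. The natural improvement of their result would be a second budget-free list, consisting of formulas for signals, that always contains an optimum. We show how far such an improvement can go.

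Our first result is a characterization (Theorem 1). Take finite problems with rational data, and a compact range of positive budgets on which information is useful. Elementary linear programming shows that the value curve is continuous and piecewise rational in $e^\varepsilon$, with positive slopes. We prove that nothing else is true of it: every such function is exactly the value curve of some problem. In particular, the set of optimal budgets can be any finite union of points and closed intervals whose endpoints are algebraic in $e^\varepsilon$ (Corollary 1).

Our second result locates the source of this freedom. With two attributes and three actions, every continuous piecewise rational function is a value curve up to a multiple of one fixed function (Theorem 2). The number of values taken by each attribute depends on the function. It follows that, for every algebraic $e^\varepsilon>1$, some collection of semi-chains supports a frontier signal at that budget and at no nearby budget (Corollary 2). Neither two nor three can be lowered, because with one attribute or two actions the desired list exists (Proposition 3).

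Earlier work solves particular problems, such as counts (Ghosh et al. 2012; Schmutte and Yoder 2022) and the release of a database under a distortion measure (Padakandla et al. 2018; Zhong and Bu 2022). A second strand describes extreme mechanisms at a fixed budget (Kairouz et al. 2016; Holohan et al. 2017; Kohli and Laskowski 2026). Brenner and Nissim (2010) show that one mechanism generally cannot serve all decision makers, whereas we fix the decision maker and vary the budget. To our knowledge, the set of value curves has not been characterized before. The question is in the spirit of Debreu (1974) on excess demand. Its closest analogue is the characterization by Lehrer et al. (2016) of the values of Markov decision processes as functions of the discount factor. Those values are maxima of rational functions, while ours can also have concave kinks.

## 2 Decision Problems Under Differential Privacy

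*Database.* The state lies in a finite product $\Theta=\prod_{k=1}^K\Theta^{(k)}$ of $K$ attributes. Two states are *neighbors* if they differ in exactly one attribute. This defines the *differential graph* on $\Theta$.

*Decision problems.* A problem consists of a database, an interior prior $\mu_0$, a finite action set $A$, and a payoff $u:\Theta\times A\to\mathbb Q$. The prior is rational. Since it can be absorbed into $u$, we often specify only the expected payoff.

*Signals.* It suffices to consider signals that recommend actions, which we call *rules*. Write $t=e^\varepsilon$. A rule $\pi:\Theta\to\Delta(A)$ is *$t$-private* (Dwork et al. 2006) if $\pi(a|\theta)\le t\,\pi(a|\theta')$ for all actions $a$ and all neighbors $\theta,\theta'$.

**Definition 1.** The *value curve* of a problem is
$$V(t):=\max_{\pi\ t\text{-private}}\ \sum_{\theta,a}\mu_0(\theta)u(\theta,a)\pi(a|\theta).$$

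Thus $V(1)$ is the payoff without information.

### 2.1 Blackwell Frontier and Semi-Chains

An *$L$-semi-chain*, $L\ge2$, is a map $\ell$ from $\Theta$ onto $\{1,\dots,L\}$ that changes by at most one between neighbors. It is *strongly connected* if the edges along which it changes connect $\Theta$. Xu and Zhao (2025, Lemma 1 and Theorem 1) prove the following for $t>1$. Every private signal is Blackwell-dominated by an undominated one. A private signal is undominated exactly when almost every posterior is proportional to $\mu_0t^{\ell}$ for a strongly connected semi-chain $\ell$.

Accordingly, a set $\mathcal C$ of strongly connected semi-chains *supports a frontier signal at $t$* if there are weights $\lambda_\ell>0$ with
$$\sum_{\ell\in\mathcal C}\lambda_\ell\,t^{\ell(\theta)}=1\quad\text{for all }\theta.\tag{1}$$

### 2.2 Notation

Fix $I=[t_0,t_1]$ with rational endpoints $1<t_0<t_1$. Let $\mathcal V$ be the set of restrictions of value curves to $I$. Let $\mathcal R$ be the set of continuous functions on $I$ that agree with an element of $\mathbb Q(t)$ on each interval of some finite partition.

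A function $g\in\mathcal R$ has *positive slopes* if all its one-sided derivatives are positive. An interior point $\alpha$ is a *concave kink* if $g'_-(\alpha)>g'_+(\alpha)$, and a *convex kink* if the reverse strict inequality holds. Points where the formula for $g$ changes are algebraic, by continuity.

The set $\mathcal V$ is closed under nonnegative rational combinations. To add two curves, take the product of the databases, priors and action sets, and add the payoffs. Independent optimal rules attain the sum. No rule does better, because averaging out one factor leaves a private rule for the other.

## 3 Feasible Value Curves

We begin with the restrictions that every value curve obeys.

**Lemma 1.** *Every value curve lies in $\mathcal R$. If $V(t_0)>V(1)$, it has positive slopes on $I$.*

**Theorem 1.** *A function $g:I\to\mathbb R$ is the value curve of a problem with $V(t_0)>V(1)$ if and only if $g\in\mathcal R$ and $g$ has positive slopes.*

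The proof of Lemma 1 applies to any connected graph of neighbors. Hence the more general graph-based inferential privacy of Xu and Zhao produces exactly the same curves under this condition.

Theorem 1 also shows that marginal comparisons need not identify the best budget. The next result applies, for example, to the privacy costs $e^\varepsilon$ and $\tanh(\varepsilon/2)$.

**Corollary 1.** *Let $c\in\mathcal R$ have positive slopes. Let $Z\subseteq I$ be a nonempty finite union of closed intervals, possibly single points, with algebraic endpoints. There is a problem for which $\arg\max_I(V-c)=Z$.*

We prove Theorem 1 in two steps. First we realize every $g\in\mathcal R$ on top of a large increasing baseline. Then we remove the baseline.

### 3.1 Connection Between Private Rules and Linear Equations

View a two-attribute database as a grid, so that neighbors are cells in a common row or column. Let $A=\{1,2,3\}$, and mark some cells with a *color* in $A$. The baseline is
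$$r(t):=\frac{t}{t+2},$$
the success probability of three-way randomized response. Given a rule, put $q_a(v):=(t+2)\pi(a|v)$. For a cell $v$ of color $a$, put $y_v:=q_a(v)-t$. If guessing the color of $v$ has weight $w_v$, the expected payoff is
$$\Big(\sum_v w_v\Big)r+\frac1{t+2}\sum_v w_vy_v.\tag{2}$$

Call $(v;v',v'')$ a *rainbow* centered at $v$ if $v'$ and $v''$ are neighbors of $v$ and the three cells have different colors. Privacy gives
$$t+2=\sum_aq_a(v)\ge(t+y_v)+\frac{t+y_{v'}}t+\frac{t+y_{v''}}t,$$
that is,
$$t\,y_v+y_{v'}+y_{v''}\le0.\tag{3}$$

This inequality contains both addition and multiplication by $t$, so it can encode linear equations. Such encodings are familiar for other structured linear programs (see De Loera and Onn 2006). Here a single payoff function must enforce the equations at all budgets, and its value must be known exactly.

**Theorem 2.** *For every $g\in\mathcal R$ and every sufficiently large rational $M$, the function $g+Mr$ is the value curve on $I$ of a problem with two attributes and three actions.*

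### 3.2 Removing the Baseline

Measure a function by the amount of baseline that it needs:
$$\|g\|:=\inf\{M\in\mathbb Q_{\ge0}: Mr+g\in\mathcal V\text{ and }Mr-g\in\mathcal V\}.$$
By Theorem 2, this is a finite seminorm on the rational vector space $\mathcal R$. Since $r\in\mathcal V$, we have $Mr+g\in\mathcal V$ for every rational $M>\|g\|$.

Suppose $g$ has positive slopes. Then so does $g-\eta r$ for small rational $\eta>0$. If some $W\in\mathcal V$ satisfies $\|g-\eta r-W\|<\eta$, then
$$g=W+\big(\eta r+(g-\eta r-W)\big)\in\mathcal V.\tag{4}$$
Approximation in this seminorm therefore gives exact realization. The next bound makes approximation possible. Write $p:=t/(1+t)$.

**Lemma 2.** *Let $\psi\in\mathcal R$ vanish outside an interval $U\subseteq I$ with rational endpoints. There is a constant $C$ such that every $P\in\mathbb Q[p]$ satisfies*
$$\|\psi P\|\le C(1+\deg P)^3\max_U|P|.$$

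Randomized response on many binary attributes realizes maxima of increasing polynomials in $p$. These converge quickly enough to overcome the factor $(1+\deg P)^3$.

**Proposition 1.** *If $g\in\mathcal R$ has positive slopes and no concave kink, then $g\in\mathcal V$.*

Concave kinks need a different construction. We let a probability grow like $t^D$ along paths of length $D$ until it meets a ceiling. A grid places the meeting point exactly, using an amount of baseline that is bounded in $D$. After division by $D$, that baseline is negligible.

**Proposition 2.** *Let $\alpha$ be an algebraic number in the interior of $I$. There are curves $W_D\in\mathcal V$, continuously differentiable on $[t_0,\alpha]$ and on $[\alpha,t_1]$, such that as $D\to\infty$:*

1. *$W_D'\to0$ uniformly on $[\alpha,t_1]$, and on $[t_0,\alpha-\eta]$ for each $\eta>0$;*
2. *both $(W_D)'_-(\alpha)$ and $\sup_I W_D'$ tend to $1/(\alpha+2)$.*

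Subtracting a multiple of $W_D$ removes a concave kink and keeps all slopes positive. Theorem 1 follows by induction.

## 4 Semi-Chains and Optimal Signals

A *smooth family* on an open interval is a collection of rules $\pi_t$, differentiable in $t$, such that each $\pi_t$ is $t$-private. If such a family is optimal at $\alpha$, its payoff touches $V$ from below there. So $\alpha$ cannot be a concave kink.

### 4.1 One Attribute or Two Actions

In these cases the semi-chain description does extend to optimal signals. The one-attribute case rests on the staircase mechanisms of Kairouz et al. (2016). The two-action case is close to Ghosh et al. (2012) and Torkamani et al. (2023). We record both to show that Theorem 2 is sharp.

**Proposition 3.** *Suppose $K=1$ or $|A|=2$. There is a finite list of smooth families on $(1,\infty)$, depending only on $\Theta$ and $A$, that contains an optimal rule for every prior, payoff and budget. In particular, $V$ has no concave kink.*

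### 4.2 Two Attributes and Three Actions

**Corollary 2.** *For every real algebraic $\alpha>1$, there is a problem with two attributes and three actions such that:*

1. *no smooth family defined around $\alpha$ is optimal at $\alpha$;*
2. *an optimal signal at $\alpha$ is supported on a set of strongly connected semi-chains that supports a frontier signal at only finitely many $t$.*

If $\mathcal C$ contains only 2-semi-chains, then (1) is solvable exactly when some positive combination of the indicators of their upper levels is constant. This condition does not involve $t$. The sets in Corollary 2 must therefore contain 3-semi-chains.

Section 4.2 of Xu and Zhao (2025) states that only 2-semi-chains exist with two attributes. Their own Proposition 1 correctly allows three levels, as in $(\{00\},\{01,10\},\{11\})$. Corollary 2 shows that the omission matters: the third level is what makes the supports of frontier signals depend on the budget.

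## 5 Discussion and Future Work

On a compact range of positive budgets where information is useful, differential privacy imposes no restriction on value curves beyond Lemma 1. Diminishing returns, or uniqueness of the best budget, must come from assumptions about the decision problem.

We have not treated ranges that reach $\varepsilon=0$ or $\varepsilon=\infty$, or curves with an initial flat segment. Our proof of Theorem 1 uses unboundedly many actions, and we do not know whether a fixed number suffices. We also do not know whether binary attributes alone produce every curve.

## A Proofs

### Proof of Lemma 1

The value is that of a linear program with coefficients in $\mathbb Q[t]$. By Cramer's rule, each basis gives a candidate vertex with coordinates in $\mathbb Q(t)$. The nonsingularity, feasibility and ranking of these candidates depend on the signs of finitely many polynomials. Hence $V$ is rational between consecutive points of a finite set.

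Fix a state $\theta_0$ and set $\pi^\lambda:=\lambda\pi+(1-\lambda)\pi(\cdot|\theta_0)$. Put $\Gamma=t_1^K$. Every $t_1$-private rule satisfies $\pi(a|\theta)\le\Gamma\pi(a|\theta')$ for all pairs of states. Let $t<t'$ lie in $I$, and let $\theta,\theta'$ be neighbors.

If $\pi$ is $t'$-private and $1-\lambda=\Gamma(t'-t)/(t_0-1)\le1$, then
$$\pi^\lambda(a|\theta)-t\pi^\lambda(a|\theta')\le(t'-t)\pi(a|\theta')-(1-\lambda)(t-1)\pi(a|\theta_0)\le0.$$
Thus $0\le V(t')-V(t)=O(t'-t)$, and $V\in\mathcal R$.

If $\pi$ is optimal at $t$ and $\lambda-1=(t'-t)/(\Gamma t_1)$, then
$$\pi^\lambda(a|\theta)-t'\pi^\lambda(a|\theta')\le-(t'-t)\pi(a|\theta')+(\lambda-1)(t'-1)\pi(a|\theta_0)\le0.$$
Applied in both directions along an edge, these inequalities also force $\pi^\lambda\ge0$. So $\pi^\lambda$ is a $t'$-private rule, and
$$V(t')-V(t)\ge(t'-t)\,\frac{V(t_0)-V(1)}{\Gamma t_1}.\qquad\blacksquare$$

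### Proof of Theorem 2 and Lemma 2

Put $\rho:=(t-1)/(t+1)$. We need one inequality besides (3). Let $v,v'$ be neighbors of different colors, and let $z$ be any cell of the third color $c$. The grid has diameter at most two, so
$$(t+y_z)/t^2\le q_c(v)\le1-y_v-y_{v'}/t.$$
Hence
$$t\,y_v+y_{v'}+y_z/t\le t-1.\tag{5}$$

**Lemma 3.** *Suppose every marked cell has a marked neighbor of another color. Let numbers $\bar y_v\in[-\rho,\rho]$ satisfy (3) on every rainbow. Suppose that $\bar y_v\le0$ on color 3, and that $t\bar y_v\le\rho$ whenever all differently colored marked neighbors of $v$ have color 3. Then some $t$-private rule has $y=\bar y$ and $q_1,q_2\ge1/2$ everywhere.*

*Proof.* Give each unmarked cell the vector $q^*=(\frac{t+1}2,\frac{t+1}2,1)$. At a cell $v$ of color $a$, set $q_a(v)=t+\bar y_v$. Since $\rho\le(t-1)/2$, this lies in $[q_a^*,tq_a^*]$.

For $b\ne a$, let $L_b$ be the largest value of $(t+\bar y_{v'})/t$ over neighbors $v'$ of color $b$. If there is no such neighbor, let $L_b=q_b^*/t$. In both cases $L_b\in[q_b^*/t,q_b^*]$. For the two colors $b,c\neq a$, we claim that
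$$L_b+L_c\le2-\bar y_v\le q_b^*+q_c^*.$$
The right inequality is $q_a(v)\ge q_a^*$. If both colors occur next to $v$, the left inequality is (3). If only $b$ occurs, it reads $t\bar y_v+\bar y_{v'}\le t-q_c^*$. For $c=3$ this holds because $(t+1)\rho=t-1$. Otherwise $a=3$ or $b=3$, and the hypotheses bound the left side by $\rho\le(t-1)/2$.

Choose $q_b(v)\in[L_b,q_b^*]$ and $q_c(v)\in[L_c,q_c^*]$ with sum $2-\bar y_v$. For each action $b$, cells of color $b$ now have $q_b\in[q_b^*,tq_b^*]$, and all other cells have $q_b\in[q_b^*/t,q_b^*]$. Privacy holds within each group. Between the groups it follows from the choice of $L_b$ and $q^*$. $\blacksquare$

Call a function $\phi$ on $I$ *definable* if there are a constant $C$ and a finite system of homogeneous linear equations and weak inequalities, with coefficients in $\mathbb Q[t]$ and unknowns including $x,x'$, such that for each $t\in I$:

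- there is a solution bounded by $C$ with $x=1$ and $x'=\phi(t)$;
- every vector that violates each constraint by at most $\eta$ satisfies $|x'-\phi(t)x|\le C\eta$.

**Lemma 4.** *Every $\phi\in\mathcal R$ is definable.*

*Proof.* Polynomials are definable, and so are rational linear combinations of definable functions. Composing two systems defines $\phi\psi$ when $\psi\ge0$. General products follow from $\phi\psi=\phi(\psi+c)-c\phi$. Exchanging $x$ and $x'$ defines $1/\phi$ when $\inf\phi>0$.

To define $|\phi|$, impose
$$x=x_1+x_2,\quad x_1,x_2\ge0,\quad u_i=\phi x_i,\quad x'=u_1-u_2,\quad x'\ge\pm(u_1+u_2).$$
A solution has $(x_1,x_2)=(1,0)$ or $(0,1)$, according to the sign of $\phi(t)$. Under violations of size $\eta$, the equation for $x'$ gives $x'\le|\phi|x+O(\eta)$. The last inequalities give the reverse bound.

These operations generate $\mathcal R$. Given $g\in\mathcal R$, cut $I$ at rational points $\tau_j$ so that, on each $[\tau_{j-1},\tau_j]$,
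$$g=f_1+f_2\max(m,0),$$
where $m\in\mathbb Q[t]$ and $f_1,f_2\in\mathbb Q(t)$ have no poles there. On a short interval around a breakpoint, take $m$ to be its minimal polynomial, suitably signed. This works because $m$ divides the numerator of the difference of the two pieces. With $c_j(t)=\min(\max(t,\tau_{j-1}),\tau_j)$, we have
$$g=g(t_0)+\sum_j\big(g\circ c_j-g(\tau_{j-1})\big).$$
Each term is built by the operations above. $\blacksquare$

A *form* is a sum $\sum_v w_vy_v$ with rational coefficients independent of $t$. Its *size* is $\sum_v|w_v|$. Given target values $\bar y(t)$, a *penalty* is a form that, for every $t\in I$, vanishes at $\bar y(t)$ and is nonnegative on all $t$-private rules.

Write $F\lesssim F'$ if there is a penalty $\delta$ of bounded size with $F\le F'+\delta$ for all $t\in I$ and all $t$-private rules. Write $F\approx F'$ if this holds in both directions. The size bound may depend only on $I$ and the set $\mathcal F$ below.

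Fix $k$ with $t_0^k\ge t_1+1$, and put $\omega:=\rho\,t^{-k}$.

**Lemma 5.** *Let $\mathcal F\subset\mathcal R$ be finite. Consider any finite system of equations $x_i=\phi x_j+\phi'x_{j'}$ with $\phi,\phi'\in\mathcal F$. Suppose it has a solution $\bar x(t)$ with $\bar x_0=1$ and all $|\bar x_i|\le1$. Then there are a marked grid, targets $\bar y(t)$ satisfying Lemma 3, and forms $X_i$ of bounded size such that:*

1. *$X_i=\omega\bar x_i$ at the targets;*
2. *$X_0\lesssim\omega$, and $X_i\approx\phi X_j+\phi'X_{j'}$ for each equation;*
3. *if $\bar x_i\ge0$ on $I$, then $X_i=-By_v$ for a cell $v$ of color 3.*

*The integer $B\ge1$ depends only on $I$ and $\mathcal F$.*

*Proof.* We repeatedly use the following *tightening* rule. If a form $G$ vanishes at the targets and $G\lesssim0$, then $G\approx0$. Indeed, if $G\le\delta$, then $2\delta-G$ is a penalty that bounds $|G|$.

*Step 1: Layout.* A *line* is a row or a column. A *triangle* consists of three cells of different colors in one line.

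A *register* occupies new rows $R^+,R^-$ and new columns $C^+,C^-$. It has a positive cell $R^+\cap C^+$, a negative cell $R^-\cap C^-$, and two hubs $R^+\cap C^-$ and $R^-\cap C^+$. Its positive, negative and hub colors are given by its type:
$$\mathrm I=(1,3,2),\qquad \mathrm{II}=(2,3,1),\qquad \mathrm{III}=(1,2,3).$$
In each of $R^+$ and $C^+$, also mark an *anchor* of the positive color. The anchor's other line is new. Complete a triangle in that line with two cells whose remaining lines are new.

We identify a register with the form $\xi:=-y_{R^-\cap C^-}$. It has a target $\bar\xi(t)\in[0,\rho]$, with $\bar\xi\le\rho/t$ for type III.

A *gate* occupies a new column. In that column it marks further positive cells $\xi^+$ and negative cells $\xi^-$, placed in the rows $R^+$ and $R^-$ of the register $\xi$. There are four kinds.

| Gate | Cells and register types | Inequality |
|---|---|---|
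| D | $\xi^+$ (I), $\zeta^-$ (I or II) | $t\xi\le\zeta$ |
| U | $\xi^+,\zeta^-$ (one I, the other III) | $\xi\le t\zeta$ |
| A | $\xi^+$ (I), $\nu^+$ (II), $\zeta^-$ (I) | $t\xi+\nu\le\zeta$ |
| S | $\xi^+$ (I), $\nu^+$ (II) | $t\xi+\nu\le t-1$ |

We use a gate only when the targets satisfy its inequality. For A we also require $\bar\nu\le\bar\xi$. Set $\bar y=\bar\xi$ on the positive cells of $\xi$, $\bar y=-\bar\xi$ on its negative cells, and $\bar y=0$ on hubs and triangles.

These targets satisfy (3). A rainbow centered in a triangle has three zero values. One centered at a hub gives $\bar\xi-\bar\xi\le0$ or $-\bar\xi\le0$. All other rainbows are centered in gates:

- D gives $t\bar\xi\le\bar\zeta$, and possibly $\bar\xi\le t\bar\zeta$.
- U gives only $\bar\xi\le t\bar\zeta$.
- A gives $t\bar\xi+\bar\nu\le\bar\zeta$, $\bar\xi+t\bar\nu\le\bar\zeta$ and $\bar\xi+\bar\nu\le t\bar\zeta$, together with weaker inequalities involving hubs.
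- S gives none.

Every positive cell neighbors a hub, and that hub has color 3 only for type III. No positive cell has color 3. Hence Lemma 3 applies.

*Step 2: The gates work.* On a triangle, let $\Sigma$ be the sum of the three values $y_v$. Inequality (3) says $(t-1)y_v\le-\Sigma$. Summing gives $\Sigma\le0$, so $-\Sigma$ is a penalty. Tightening gives $y_v\approx0$ on triangles.

A rainbow centered at an anchor now gives $y_h\lesssim0$ for the adjacent hub $h$. So $y_h\approx0$.

Rainbows centered at hubs give $y_v+y_{v'}\lesssim0$ for each positive cell $v$ paired with $v'=R^-\cap C^-$. They give the same for each negative cell $v'$ paired with $v=R^+\cap C^+$. After tightening, all positive cells have $y\approx\xi$ and all negative cells have $y\approx-\xi$. Using an anchor in place of $v$ gives $\xi\gtrsim0$.

Each inequality in the table therefore holds with $\lesssim$. For D, U and A, use (3). For S, use (5) with a triangle cell $z$ of color 3. Each derivation involves a bounded number of cells, however large the grid is.

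*Step 3: Arithmetic.* Registers have type I unless stated otherwise. We can impose each of the following relations whenever the targets satisfy it.

(a) $t\xi\lesssim\zeta$, with $\zeta$ of type I or II. Use gate D.

(b) $\xi\lesssim t^2\zeta$. Use two U gates through a type III register with target $\bar\xi/t$.

(c) $\xi\lesssim t\zeta$. Impose $\xi\lesssim t^2\xi'$ and $t\xi'\lesssim\zeta$, with $\bar\xi'=\bar\xi/t^2$.

(d) $\xi\lesssim\zeta$, with $\zeta$ of type I or II. Impose $\xi\lesssim t\xi'$ and $t\xi'\lesssim\zeta$, with $\bar\xi'=\bar\xi/t$.

(e) $\xi+\nu\approx\zeta$, provided $\bar\xi\ge t\bar\nu$. Impose $\xi\lesssim t\xi'$ and $\nu\lesssim\nu'$, where $\bar\xi'=\bar\xi/t$ and $\nu'$ has type II and target $\bar\nu$. Apply gate A to $\xi',\nu',\zeta$ and tighten.

(f) $\xi+\nu\approx\zeta$, provided all three targets are at most $\omega$. Take a register $E$ with target $t\omega$. Use (e) to impose $E+\xi\approx E_1$, $E_1+\nu\approx E_2$ and $E+\zeta\approx E_2$. The new targets are at most $(t+1)\omega\le\rho$.

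We also need a unit. Take $\xi$ of type I and $\nu$ of type II, both with target $\rho$. Relation (d) and gate S give $\xi\lesssim\rho$. After $k$ uses of (a), we obtain a register $e$ with target $\omega$ and $e\lesssim\omega$.

*Step 4: The given system.* Write $\phi x_j=\phi(x_j+x_0)-\phi x_0$, so that every multiplication has a nonnegative input at $\bar x$. Replace each multiplication by its system from Lemma 4. Each original equation becomes a bounded number of constraints over $\mathbb Q[t]$, drawn from a fixed finite list, and $\bar x$ extends to a bounded solution.

Add nonnegative slack variables to the inequalities. Represent each unknown by a difference of two registers, or by one register if its solution value is nonnegative on $I$. Clear denominators and move negative monomials across each equation. Both sides can now be evaluated by a bounded number of additions and multiplications by $t$.

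Take as targets $\omega/B$ times the solution, where $B$ is a power of two so large that all intermediate targets are at most $\omega$. Relations (a), (c), (d) and (f) impose every constraint up to a penalty. Repeated doubling imposes $Bx_0\approx e$. Set $X_i=Bx_i$. The error bound in the definition of definability gives assertion 2. $\blacksquare$

*Proof of Theorem 2.* Let $T_n$ be the Chebyshev polynomial of degree $n\ge1$. We prove a stronger claim. For $\psi,\phi\in\mathcal R$ with $|\phi|\le1$, there is a constant $C$ such that
$$\psi T_n(\phi)+Mr\ \text{ is a two-attribute, three-action value curve for all rational }M\ge Cn^2.\tag{6}$$
The theorem is the case $\psi=g$, $\phi=1$, $n=1$.

Choose a rational $M_0\ge3\max|\psi|$. Put
$$\phi_1=\frac{(t+2)\psi}{\kappa\omega},\qquad \phi_2=\frac{(t+2)M_0r}{\kappa\omega},$$
with $\kappa$ rational and so large that $|\phi_1|+\phi_2\le1$. Apply Lemma 5 to
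$$x_1=\phi x_0,\qquad x_{j+1}=2\phi x_j-x_{j-1}\quad(1\le j<n),\qquad x_{n+1}=\phi_1x_n+\phi_2x_0.$$
The coefficient set does not depend on $n$. The solution has $\bar x_j=T_j(\phi)$ for $j\le n$. Since $r\ge1/3$, it has $\bar x_{n+1}\in[0,1]$.

An error in one step of the recurrence reaches $x_n$ multiplied by a Chebyshev polynomial of the second kind of degree less than $n$. Such a polynomial is bounded by $n$ on $[-1,1]$. Using $X_0\lesssim\omega$ and $\bar x_{n+1}\ge0$, we obtain
$$X_{n+1}\le\omega\bar x_{n+1}+\delta$$
for a penalty $\delta$ of size $O(n^2)$.

The form $\sum_v w_vy_v:=\kappa(X_{n+1}-\delta)$ therefore has maximum $\kappa\omega\bar x_{n+1}$, attained at the targets. By (2), the corresponding problem has value
$$\psi T_n(\phi)+\Big(M_0+\sum_vw_v\Big)r.$$
The coefficient of $r$ is $O(n^2)$. A triangle in new lines, with weight $w\ge0$ on each cell, adds exactly $3wr$. This proves (6). $\blacksquare$

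*Proof of Lemma 2.* On $U$, let $\phi$ be the affine function of $p$ that maps $U$ onto $[-1,1]$. Extend it by constants outside $U$. On $U$ we have $P=\sum_{j\le\deg P}c_jT_j(\phi)$, with rational coefficients $|c_j|\le2\max_U|P|$. Multiply by $\psi$ and apply (6) to $\pm\psi$, using Theorem 2 for $j=0$. $\blacksquare$

### Proof of Proposition 1

**Lemma 6.** *If $P_1,\dots,P_m\in\mathbb Q[p]$ have positive derivatives on $[0,1]$, then $\max_iP_i\in\mathcal V$.*

*Proof.* By Pólya's theorem, a polynomial that is positive on $[0,1]$ has positive Bernstein coefficients in every sufficiently large degree. Apply this to each $P_i'$. For large $K$,
$$P_i=\sum_{j=0}^Kb_i(j)\binom Kjp^j(1-p)^{K-j},$$
with $b_i$ rational and increasing.

Let the state be uniform on $\{0,1\}^K$. An action is a pair $(i,\hat\theta)$. It pays $b_i(j)$ when $\hat\theta$ agrees with the state in $j$ attributes.

Under any private posterior, each attribute agrees with $\hat\theta$ with probability at most $p$, conditionally on all the others. So the number of agreements is stochastically dominated by $\mathrm{Bin}(K,p)$, and the value is at most $\max_iP_i$. Reporting each attribute correctly with probability $p$, independently, attains this bound. $\blacksquare$

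*Proof of Proposition 1.* We use the coordinate $p$ throughout, so that $I$ becomes a subinterval of $(0,1)$. This preserves $\mathcal R$ and the signs of slopes and kinks.

*Step 1: Strict kinks.* Choose nodes $\alpha_0<\dots<\alpha_m$ consisting of the endpoints of $I$, the breakpoints of $g$, and extra rational points. For an interior node $\alpha_i$, let $m_i$ be its minimal polynomial, signed so that $m_i'(\alpha_i)>0$. Choose the extra points so that irrational nodes have rational neighbors and $m_i$ has no other root in $[\alpha_{i-1},\alpha_{i+1}]$.

There is an $h\in\mathcal R$ that is rational between nodes and has a convex kink at every interior node. For each irrational $\alpha_i$, take the function that is zero before $\alpha_i$, equals $m_i$ up to $\alpha_{i+1}$, and is then constant. Add these functions, together with large multiples of $\max(p-\alpha_i,0)$ at the rational nodes.

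Choose a rational $\eta>0$ so that $g-\eta r$ has positive slopes. Then choose a rational $\eta'>0$ so that $f:=g-\eta r+\eta'h$ has positive slopes and $\|\eta'h\|<\eta/2$. By (4), it suffices to find $W_n\in\mathcal V$ with $\|f-W_n\|\to0$.

*Step 2: Extending the pieces.* Let $f_i$ be the rational function that equals $f$ on $I_i=[\alpha_{i-1},\alpha_i]$. Extend $f$ to a continuous, strictly increasing function on $[0,1]$. For a sufficiently small common $\sigma>0$, choose $F_i\in C^\infty[0,1]$ with $F_i'>0$ such that:

- $F_i=f_i$ on a neighborhood of $I_i$;
- $F_i<f$ on $I\setminus I_i$;
- $F_i(\beta)=f(\beta)-\sigma$ at every root $\beta\in[0,1]\setminus I_i$ of any $m_j$.

This is possible because the convex kinks give $f_i<f$ at points of $I$ just outside $I_i$. For small neighborhoods and small $\sigma$, the prescribed values are strictly increasing. They can therefore be joined by smooth increasing arcs that stay below $f$ on $I\setminus I_i$.

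The difference $F_{i+1}-F_i$ vanishes at every root of $m_i$ in $[0,1]$, and those roots are simple. Hence
$$R_i:=(F_{i+1}-F_i)/m_i$$
is smooth. The convex kink gives $R_i(\alpha_i)>0$.

*Step 3: Approximation.* By Jackson's theorem, a smooth function on $[0,1]$ is within $O(n^{-4})$, in the $C^1$ norm, of a polynomial of degree at most $n$. Choose such approximations $P_{1,n}$ of $F_1$ and $R_{i,n}$ of $R_i$, with rational coefficients. Set
$$P_{i+1,n}=P_{i,n}+m_iR_{i,n},\qquad W_n=\max_iP_{i,n}.$$
Each $P_{i,n}$ is within $O(n^{-4})$ of $F_i$ in $C^1$. So $W_n\in\mathcal V$ for large $n$, by Lemma 6.

Moreover, $W_n=P_{i,n}$ on $I_i$ for large $n$. Away from the interior nodes, this follows from uniform convergence. Near $\alpha_i$, the only competitors are $P_{i,n}$ and $P_{i+1,n}$, and $P_{i+1,n}-P_{i,n}$ has the sign of $m_i$.

Take a piecewise linear partition of unity in $\mathcal R$ with rational nodes. Arrange that the support $U$ of each member $\chi$ either lies in some $I_i$ or is a short interval around some $\alpha_i$, on which $F_i=f_i$ and $F_{i+1}=f_{i+1}$. In the second case,
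$$\chi(f-W_n)=\chi\,(f_i-P_{i,n})+\chi\max(m_i,0)\,(R_i-R_{i,n}).$$
In the first case only the first term is present.

On $U$, the functions $f_i$ and $R_i$ that appear belong to $\mathbb Q(p)$ and have no poles. After clearing their denominators, each term is a fixed member of $\mathcal R$ supported in $U$, times a polynomial of degree $n+O(1)$ that is $O(n^{-4})$ on $U$. Lemma 2 gives $\|f-W_n\|=O(1/n)$. $\blacksquare$

### Proof of Proposition 2

The first lemma lets us join databases at a state. It is a special case of the theory of retracts of Hamming graphs (Chung et al. 1989; Wilkeit 1992). We include a direct proof.

**Lemma 7.** *Let $G$ be built from a differential graph by repeatedly attaching a new differential graph at a single node. Every value curve for privacy along the edges of $G$ lies in $\mathcal V$.*

*Proof.* It suffices to embed $G$ in a differential graph $H$ and find a *retraction*: a map $H\to G$ that fixes $G$ and sends neighbors to equal or neighboring nodes. Private rules then restrict from $H$ to $G$ and extend from $G$ to $H$. We assign payoff zero outside $G$.

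Retractions can be composed, and joined at a common node. So it is enough to treat two differential graphs $H_1,H_2$ joined at their all-zero states. Embed their union in $H_1\times H_2$ as $\{(x,0)\}\cup\{(0,x')\}$.

If $x$ and $x'$ have $a$ and $b$ nonzero entries, replace the first $\min(a,b)$ nonzero entries of each by zero. This map fixes the union and takes values in it. Changing one input entry changes at most one output entry. $\blacksquare$

The second lemma sets a probability to an exact value at $\alpha$. Its bounds do not depend on the arithmetic complexity of that value.

**Lemma 8.** *There are constants $c_0,C>0$ with the following property. For every $\gamma\in\mathbb Q(\alpha)\cap(r(\alpha)-c_0,r(\alpha)]$, there are a three-action problem on a grid, a cell $v$, and functions $P,h\in C^1(I)$ such that:*

1. *$P(\alpha)=\gamma$, $r/2\le P\le r$, and $|P'|,|h'|\le C$;*
2. *every $t$-private rule has payoff at most $h-|\pi(3|v)-P|$;*
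3. *some $t$-private rule has payoff $h$ and $\pi(1|v),\pi(2|v)\ge1/(2t+4)$.*

*Proof.* A Pisot number is a real algebraic integer greater than one whose other conjugates have modulus less than one. Every real number field is generated by a Pisot number (Salem 1963, Chapter I). Let $\beta$ be one that generates $\mathbb Q(\alpha)$. By Bertrand (1977) and Schmidt (1980), every element of $\mathbb Q(\beta)\cap[0,1)$ equals $\sum_{j\ge1}d_j\beta^{-j}$ for an eventually periodic sequence of integers $0\le d_j\le\beta$.

Fix a rational $\lambda\in(1/\beta,1)$ and a function $\phi\in\mathcal R\cap C^1(I)$ with $\phi(\alpha)=1/\beta$ and $0\le\phi\le\lambda$. To obtain $\phi$, use a rational polynomial near $\alpha$ and join it to constants by short quadratic pieces. Fix a rational $H\ge\beta/(1-\lambda)$.

Let $\mathcal F$ consist of $\phi$ and the functions $d\phi/H$ for integers $0\le d\le\beta$. Take $B$ from Lemma 5, and put
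$$c_0=\frac{\omega(\alpha)}{BH(\alpha+2)}.$$
None of these choices depends on $\gamma$.

Let $(d_j)$ be the digits of $(r(\alpha)-\gamma)/c_0$. Consider the equations
$$x_j=(d_j\phi/H)\,x_0+\phi\,x_{j+1}\qquad(j\ge1).$$
Identifying unknowns along the period makes this system finite. Its solution is
$$\bar x_j=H^{-1}\sum_{i\ge j}d_i\phi^{\,i-j+1}\in[0,1].$$
The derivative of $\bar x_1$ is continuous and is bounded independently of the digits.

Apply Lemma 5, and let the penalty $\delta_j$ bound the error in equation $j$. Then
$$|X_1-\bar x_1X_0|\le\delta:=\sum_{j\ge1}\lambda^{j-1}\delta_j.$$
By periodicity, $\delta$ has rational coefficients. So it is a penalty of bounded size. Also $X_0\le\omega+\delta_0$ for a penalty $\delta_0$, which gives $|X_0-\omega|\le\omega-X_0+2\delta_0$. Hence
$$\sum_zw_zy_z:=X_0-2\delta_0-\delta\le\omega-|X_1-\omega\bar x_1|,$$
and this form equals $\omega$ at the targets.

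Write $X_1=-By_v$, and set
$$P=r-\frac{\omega\bar x_1}{B(t+2)},\qquad h=\Big(\sum_zw_z\Big)r+\frac{\omega}{t+2}.$$
Assertion 1 follows from the choice of digits, the bounded size of the form, and $\omega\le t/2$. Assertions 2 and 3 follow from (2) and Lemma 3. $\blacksquare$

*Proof of Proposition 2.* Fix $\vartheta\in(0,1)$ with $\vartheta r(\alpha)>r(\alpha)-c_0$. For large $D$, put
$$N=\lceil\vartheta\alpha^D\rceil,\qquad \gamma=\frac{r(\alpha)}{\alpha^D/N+(1-1/N)\alpha^{-D}}.$$
Since $\gamma\to\vartheta r(\alpha)$, Lemma 8 applies. Define
$$S_1=t^DP/N,\qquad S_2=r-(1-1/N)\,t^{-D}P,\qquad S=\min(S_1,S_2).$$
The choice of $\gamma$ gives $S_1(\alpha)=S_2(\alpha)$.

*Step 1: The problem.* Attach $N$ paths of length $D$ to the cell $v$ of Lemma 8. Make the far end $z_j$ of path $j$ the color-3 cell of a new triangle. By Step 2 of the proof of Lemma 5, there is a rational constant $c$ such that a triangle with all weights $c$ has payoff at most $3cr-|\pi(3|z_j)-r|$. Randomized response attains $3cr$.

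The actions are $1,2,3_1,\dots,3_N$. The grid and the triangles treat every $3_j$ as action 3. The total payoff is twice the grid payoff, plus the average triangle payoff, plus
$$s:=\frac1N\sum_j\pi(3_j|z_j).$$
We claim that the value is $2h+3cr+S$.

*Step 2: Upper bound.* Let $\hat P$ be the total probability of $3_1,\dots,3_N$ at $v$. Let $\hat r$ be the average of that total over the $z_j$. Privacy along the paths gives
$$s\le t^D\hat P/N,\qquad s\le\hat r-(1-1/N)\,t^{-D}\hat P.$$
When $S_1\le S_2$, we have $t^D/N\le r/P\le2$ and use the first bound. Otherwise we use the second. In both cases,
$$s\le S+2|\hat P-P|+|\hat r-r|.$$
The losses in the grid and the triangles cover the last two terms.

*Step 3: Attainment.* On the grid, use the rule from Lemma 8 and split action 3 equally. On triangle $j$, use randomized response. Split action 3 there in fixed proportions, so that at $z_j$ the action $3_j$ has probability $S$ and each other $3_i$ has probability $(r-S)/(N-1)$.

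For $3_j$, the ratio of the probabilities at $z_j$ and $v$ is $NS/P\in[1,t^D]$. For each other $3_i$, it is
$$\frac{r-S}{(1-1/N)P}\in[t^{-D},4].$$
For large $D$, geometric interpolation along the path therefore respects privacy for all these actions.

Their total probability is convex along the path, so it stays below $r$. It changes by a factor of at most $t$ at each step. The remaining probability thus changes by a factor of at most
$$\frac{1-r/t}{1-r}=\frac{t+1}2<t.$$
Divide it between actions 1 and 2, interpolating their shares linearly. The shares are bounded away from zero, so they change by factors $1+O(1/D)$. For large $D$, the rule is private at every $t\in I$. This proves the claim.

*Step 4: Slopes.* By Lemma 7, $W_D:=(2h+3cr+S)/D$ lies in $\mathcal V$. Uniformly on $I$,
$$S_1'/S_1=D/t+O(1),\qquad S_2'=O(1),\qquad S_2\to r.$$
So $S_1/S_2$ is increasing for large $D$. Hence $S=S_1$ to the left of $\alpha$ and $S=S_2$ to the right.

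On the right, $W_D'=O(1/D)$. On the left, $W_D'=S_1/t+O(1/D)$. The function $S_1/t$ is increasing and is $O((t/\alpha)^D)$. At $\alpha$ it tends to $r(\alpha)/\alpha=1/(\alpha+2)$. Both assertions follow. $\blacksquare$

### Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* "Only if" is Lemma 1.

"If". We first show that $g\in\mathcal V$, by induction on the number of concave kinks. If there is none, apply Proposition 1. Otherwise let $\alpha$ be one, and choose a rational $c$ with
$$g'_-(\alpha)-g'_+(\alpha)<\frac c{\alpha+2}<g'_-(\alpha).$$
On some interval $[\alpha-\eta,\alpha]$, the slope of $g$ exceeds $c/(\alpha+2)$ by a fixed margin. Elsewhere it is bounded away from zero. By Proposition 2, for large $D$ the function $g-cW_D$ has positive slopes and a convex kink at $\alpha$. Its other kinks are those of $g$. By induction it lies in $\mathcal V$, and hence so does $g$.

To ensure $V(t_0)>V(1)$, extend $g$ with slope one to $[t_0',t_1]$, where $t_0'\in(1,t_0)$ is rational. Apply the result on this larger interval. Then $V(t_0)>V(t_0')\ge V(1)$. $\blacksquare$

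*Proof of Corollary 1.* Choose $h\in\mathcal R$ with $h\ge0$ and zero set $Z$. Just outside each endpoint of $Z$, let $h$ be the absolute value of that endpoint's minimal polynomial. Complete it by positive linear pieces with rational nodes. For small rational $\eta>0$, the function $c-\eta h$ has positive slopes. Apply Theorem 1. $\blacksquare$

### Proof of Proposition 3

Let $K=1$. Only 2-semi-chains exist, so by Section 2.1 some optimal rule has the form
$$\pi(a|\theta)=\frac{\sum_{S\subseteq\Theta}\lambda_{S,a}\big(1+(t-1)\mathbf 1_S(\theta)\big)}{1+(t-1)c}.$$
Here $\lambda$ is a probability vector with $\sum_a\sum_{S\ni\theta}\lambda_{S,a}=c$ for all $\theta$. Every such rule is $t$-private. The pairs $(\lambda,c)$ form a polytope that does not depend on $t$. The payoff is linear-fractional on this polytope, so a vertex is optimal. The vertices give the list.

Let $A=\{1,2\}$. For integers $j$, define
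$$F(j)=\frac{t^j}{1+t}\quad(j\le1),\qquad F(j)=1-\frac{t^{1-j}}{1+t}\quad(j\ge0),$$
and interpolate linearly. Privacy says that $\pi(1|\theta')\le U(\pi(1|\theta))$ for all neighbors, where
$$U(x)=\min\{tx,\,1-(1-x)/t\}.$$
We have $U(F(s))=F(s+1)$ for all real $s$. So the private rules that use both actions are exactly $\pi(1|\cdot)=F(f)$, where $f:\Theta\to\mathbb R$ changes by at most one between neighbors.

The rule $F(f)$ is the average of $F(\lfloor f+\sigma\rfloor)$ over $\sigma\in[0,1]$. We may therefore take $f$ to be integer-valued. If $\max f\le0$, then $F(f)=F(f+1)/t$ is a mixture of $F(f+1)$ and a constant action. The case $\min f\ge1$ is symmetric. It thus suffices to list the two constant actions and the finitely many $f$ with $\min f\le0<\max f$. Each such $f$ is a shifted semi-chain. $\blacksquare$

### Proof of Corollary 2

Choose $I$ with $\alpha$ in its interior, and let $m$ be the minimal polynomial of $\alpha$. By Theorem 2, some problem with two attributes and three actions has value $Mr-|m|$. This curve has a concave kink at $\alpha$, which proves assertion 1.

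By Section 2.1, $V(\alpha)$ is the value of a linear program in nonnegative weights on all strongly connected semi-chains, subject to the equations in (1). Take an optimal vertex, with support $\mathcal C$. The vectors $\alpha^\ell$, $\ell\in\mathcal C$, are linearly independent.

Suppose (1) is solvable for $\mathcal C$ at infinitely many $t$. Then every minor of order $|\mathcal C|+1$ of its augmented matrix vanishes identically. Cramer's rule gives a rational solution $\lambda(t)$ that is regular and positive near $\alpha$. Keep the action assigned to each semi-chain fixed. This yields a smooth family that is optimal at $\alpha$, contradicting assertion 1. $\blacksquare$
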